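# Active Multidimensional Scaling: Near-Optimal Stress from Õ(nk/ε²) Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric multidimensional scaling (MDS) places $n$ objects in $\mathbb R^k$ so as to minimize the *stress*, the sum of squared differences between their distances and given dissimilarities. We determine, up to polylogarithmic factors, how many dissimilarities must be measured to do this almost optimally.

For every matrix of polynomially bounded nonnegative integers, $\widetilde O(nk/\varepsilon^2)$ adaptive queries suffice to find a configuration whose stress is at most $1+\varepsilon$ times the minimum. No noise model, triangle inequality or incoherence is assumed. For real entries the same holds up to an additive term whose size affects the query bound only polylogarithmically. We also show that $\Omega(nk/\varepsilon^2)$ queries are necessary, and that a non-adaptive learner needs $\Omega(n^2)$.

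The algorithm uses the smooth relative regret approximations of Ailon, Begleiter and Ezra. We construct them by showing that the difference of two Euclidean distance matrices has, at every length scale, small nuclear norm and no isolated large entries at unpredictable positions.

## 1 Introduction

In MDS each dissimilarity may be a human judgment, a sequence alignment or a physical measurement, and collecting all $\binom n2$ of them is often the main expense. Which pairs need to be measured is an old question (Young and Cliff, 1972; Spence and Domoney, 1974). Several popular methods read only a few rows of the matrix, but the guarantees known for such methods require nearly Euclidean, well conditioned data.

We study the worst-case form of the question. The matrix is arbitrary, and the output must have stress within a factor $1+\varepsilon$ of the optimum, measured on *all* pairs. To our knowledge, it was open whether $o(n^2)$ queries suffice, even on the line. For the closely related problem of low-rank approximation they do not, because the input may consist of one hidden entry.

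We show that the answer for MDS is $\widetilde\Theta(nk/\varepsilon^2)$, where tildes hide polylogarithmic factors. Corollaries 10 and 11 give the upper bound and Theorem 13 gives the lower bound. These results concern queries. Minimizing stress is NP-hard even with full information, and our basic algorithm uses an exact minimizer. Theorem 14 shows that an approximation algorithm can take its place with almost no loss in its ratio.

The method is due to Ailon, Begleiter and Ezra (2011), who used it for ranking and clustering. One fixes a *pivot* hypothesis and samples pairs with a bias that depends on it. The sample estimates the loss of every other hypothesis relative to the pivot, with an error proportional to their distance. The minimizer of the estimate becomes the next pivot.

Our contribution is such an estimator for Euclidean distances. It rests on three observations.

1. Distance matrices have zero diagonal. Together with positive semidefiniteness, this prevents a change of configuration from hiding in a few entries, except at points of high leverage in the pivot.
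2. An integral formula transfers this property from squared distances to distances, one length scale at a time.
3. Row norms of the residual cannot be estimated from few queries. Truncated row norms can, and by the first observation the part removed by truncation is harmless.

Section 2 sets up the iteration and Section 3 gives the sampling procedure. Section 4 treats MDS. Section 5 treats squared distances and correlation matrices. Section 6 contains the lower bound and the use of approximate minimizers, and Section 7 lists open questions.

## 2 Definitions and Notation

Let $V=\{1,\dots,n\}$ with $n\ge2$. The input $D$ is a symmetric $V\times V$ matrix with zero diagonal, and a query reveals one entry. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The spectral norm is $\|\cdot\|_{\rm op}$, the nuclear norm is $\|\cdot\|_*$, and $\circ$ is the entrywise product. Constants in $O(\cdot)$ are absolute. Throughout, $0<\varepsilon\le1$ and $0<\mu,\delta\le1/2$.

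A hypothesis class $\mathcal C$ is a nonempty closed set of symmetric matrices with zero diagonal. Put
$$\operatorname{err}(h)=\|D-h\|^2,\qquad \nu=\min_{h\in\mathcal C}\operatorname{err}(h),$$
and let $h^*$ attain the minimum.

### 2.1 Three Standard Facts

**(F1)** (Schoenberg, 1938.) For points $c,y_1,\dots,y_m$ in a Euclidean space and $t\ge0$, the matrices with entries $\|y_i-c\|+\|y_j-c\|-\|y_i-y_j\|$ and $e^{-t\|y_i-y_j\|}$ are positive semidefinite (PSD). Entrywise products of PSD matrices are PSD.

**(F2)** We have $\|AB^\top\|_*\le\|A\|\|B\|$. Consequently, if $K$ is PSD with all diagonal entries equal to $\tau$, then $\|K\circ A\|_*\le\tau\|A\|_*$. Indeed, write $K=\Gamma\Gamma^\top$ and apply $K\circ ab^\top=(\operatorname{diag}(a)\Gamma)(\operatorname{diag}(b)\Gamma)^\top$ to each term of the singular value decomposition of $A$.

**(F3)** (Matrix Bernstein inequality; a case of Tropp, 2015, Theorem 6.1.1.) Let $E$ be a symmetric $m\times m$ matrix with zero diagonal and independent centered entries above it. If $|E_{ij}|\le L$ and $\sum_j\mathbb E E_{ij}^2\le v$ for all $i$, then
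$$\mathbb E\|E\|_{\rm op}\le\sqrt{2v\ln(2m)}+\tfrac13L\ln(2m).$$

### 2.2 Smooth Relative Regret Approximations for Squared Loss

Fix a pivot $h\in\mathcal C$ and let $r=D-h$ be its residual. The regret of $h'$ relative to $h$ is
$$\operatorname{reg}_h(h')=\operatorname{err}(h')-\operatorname{err}(h)=\|h'-h\|^2-2\langle r,h'-h\rangle .$$
Only the last term depends on $D$. The next definition, theorem and corollary adapt those of Ailon et al. (2011) to squared loss.

**Definition 1.** The function $f(h')=\|h'-h\|^2-2\langle\hat r,h'-h\rangle$ is an *$\varepsilon$-smooth relative regret approximation* ($\varepsilon$-SRRA) with respect to $h$ if
$$|\langle\hat r-r,h'-h\rangle|\le\varepsilon\|r\|\,\|h'-h\|\qquad\text{for all }h'\in\mathcal C .$$

**Theorem 2.** *Let $f$ be an $\varepsilon$-SRRA with respect to $h$, where $\varepsilon\le1/2$. If $h_1$ minimizes $f$ over $\mathcal C$, then $\operatorname{err}(h_1)\le\nu+10\varepsilon\operatorname{err}(h)$.*

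*Proof.* From $f(h_1)\le f(h)=0$ we get $\|h_1-h\|\le2(1+\varepsilon)\|r\|\le3\|r\|$. The triangle inequality gives $\|h^*-h\|\le2\|r\|$. Hence
$$\operatorname{reg}_h(h_1)\le f(h_1)+6\varepsilon\|r\|^2\le f(h^*)+6\varepsilon\|r\|^2\le\operatorname{reg}_h(h^*)+10\varepsilon\|r\|^2.\qquad\blacksquare$$

> **Algorithm 1.** Start from $h_0\in\mathcal C$. For $t=0,\dots,T-1$:
> 1. Construct an $(\varepsilon/20)$-SRRA with respect to $h_t$.
> 2. Minimize it over $\mathcal C$.
> 3. Let $h_{t+1}\in\mathcal C$ be the minimizer, possibly after rounding.
>
> Return $h_T$.

**Corollary 3.** *If each rounding increases the error by at most $\beta\ge0$, then*
$$\operatorname{err}(h_t)\le(1+\varepsilon)\nu+2\beta+2^{-t}\operatorname{err}(h_0).$$

*Proof.* Theorem 2 gives $\operatorname{err}(h_{t+1})\le\nu+\beta+\frac\varepsilon2\operatorname{err}(h_t)$. Sum the geometric series and use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

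The algorithm never estimates the error itself. That would be impossible with few queries, since one unseen entry can dominate it.

## 3 Spread-Out Differences Imply Efficient Estimators

A *block* consists of a set $Q\subseteq V$ of size $m$, a symmetric set $M$ of off-diagonal positions in $Q\times Q$, and known weights $\ell_i>0$ with $\sum_{i\in Q}\ell_i\le d$, where $d\ge1$. Its *test set* $\mathcal T$ consists of the symmetric matrices $A$ supported on $M$ that satisfy two conditions.

* **(T1)** $A$ agrees on $M$ with a $Q\times Q$ matrix of nuclear norm at most $\sqrt d$.
* **(T2)** For some nonnegative vector $w$ with $\|w\|\le1$, we have $|A_{ij}|\le\sqrt{\ell_i+\ell_j}\,(w_i+w_j)$ on $M$.

The set $\mathcal T$ is bounded, convex and symmetric, so $\|E\|_{\mathcal T}=\sup_{A\in\mathcal T}\langle E,A\rangle$ is a seminorm. We want to approximate, in this seminorm, an unknown symmetric matrix $r$ supported on $M$.

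### 3.1 The Construction

A *trial* with parameter $N$ has two stages. In each stage, unordered pairs of $M$ are selected independently.

1. Query $ij$ with probability $p_{ij}=\min\{1,N(\ell_i+\ell_j)\}$. Let $R_i$ be the sum of $r_{ij}^2/p_{ij}$ over the selected pairs containing $i$, and let $R=\sum_iR_i$.
2. Query $ij$ with probability $q_{ij}=\min\{1,\ p_{ij}+Nd(R_i+R_j)/R\}$, where $0/0=0$. Set $\hat r_{ij}=r_{ij}/q_{ij}$ for pairs selected in this stage, and $\hat r_{ij}=0$ otherwise.

The expected number of queries is at most $3Nmd$. A trial that would exceed $300Nmd$ queries is stopped and returns zero.

Both distributions have precedents. Chen et al. (2015) sample by sums of leverage scores, also in two phases, to complete low-rank matrices. Bhojanapalli et al. (2015) sample by row norms and entry magnitudes computed from the whole matrix. Here $r$ is arbitrary, and $R_i$ may be far below the true squared row norm.

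**Theorem 4.** *For $0<\eta\le1$, using $O(md\,\eta^{-2}\log n\log(1/\delta))$ queries one can find a symmetric $\hat r$ supported on $M$ such that $\|\hat r-r\|_{\mathcal T}\le\eta\|r\|$ with probability at least $1-\delta$.*

*Proof.* Assume $r\neq0$. We first analyze one trial without the stopping rule.

*Thresholds.* Let $\Lambda=8\ln(100n)$. For each $i$, let $t_i$ be the largest $t\ge0$ satisfying
$$\sum_j\min\{r_{ij}^2,\ p_{ij}t\}=\Lambda t.\tag{1}$$
It exists because $t=0$ is a solution and the left side is continuous and bounded. Call $ij$ *large for $i$* if $r_{ij}^2>p_{ij}t_i$. For $t>t_i$ the left side of (1) is less than $\Lambda t$. Dividing by $t$ and letting $t\downarrow t_i$ gives
$$\sum_{j:\ ij\text{ large for }i}p_{ij}\le\Lambda.\tag{2}$$

*The first stage.* The variable $R_i$ is at least the sum of $\min\{r_{ij}^2/p_{ij},t_i\}$ over the selected $j$. This sum has independent terms in $[0,t_i]$ and mean $\Lambda t_i$. By Chernoff's bound it is below $\Lambda t_i/2$ with probability at most $e^{-\Lambda/8}$. Also $\mathbb ER=\|r\|^2$. So with probability at least $0.98$,
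$$R_i\ge\Lambda t_i/2\ \text{ for all }i,\qquad R\le100\|r\|^2.$$
Fix such an outcome, and put $E=\hat r-r$ and $a=200\|r\|^2/(Nd\Lambda)$. Pairs with $q_{ij}=1$ have $E_{ij}=0$ and are ignored from now on. All other pairs satisfy
$$N(\ell_i+\ell_j)=p_{ij}\le q_{ij},\qquad\max\{t_i,t_j\}\le a\,q_{ij}.\tag{3}$$
Call a pair a *spike* if it is large for both endpoints. Write $E=E'+E''$, where $E''$ is the part on the spikes.

*Pairs that are not spikes.* For these, (3) gives $r_{ij}^2\le p_{ij}\max\{t_i,t_j\}\le a\,p_{ij}q_{ij}$. Hence $|E'_{ij}|\le|r_{ij}|/q_{ij}\le\sqrt a$.

The variance of an entry is at most $r_{ij}^2/q_{ij}$. In row $i$, the entries that are large for $i$ have total variance at most $a\Lambda$, by (2). The other entries vanish if $t_i=0$. If $t_i>0$, their total variance is at most $(a/t_i)\Lambda t_i=a\Lambda$, by (1) and (3). Thus (F3) applies with $L=\sqrt a$ and $v=2a\Lambda$. By (T1),
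$$\mathbb E\|E'\|_{\mathcal T}\le\sqrt d\ \mathbb E\|E'\|_{\rm op}=O\big(\|r\|\sqrt{\log n/N}\big).$$

*Spikes.* Let $z_i=\sum_j|E''_{ij}|\sqrt{p_{ij}}$. By (T2) and (3), $\|E''\|_{\mathcal T}\le2\|z\|/\sqrt N$. We have $\mathbb E|E_{ij}|\le2|r_{ij}|$ and $p_{ij}\mathbb EE_{ij}^2\le r_{ij}^2$. Independence, Cauchy–Schwarz and (2) therefore give
$$\mathbb Ez_i^2\le\Big(2\sum_{j:\ ij\text{ spike}}|r_{ij}|\sqrt{p_{ij}}\Big)^2+\sum_jr_{ij}^2\le(4\Lambda+1)\sum_jr_{ij}^2.$$
So $\mathbb E\|E''\|_{\mathcal T}=O(\|r\|\sqrt{\log n/N})$ as well.

*Amplification.* Take $N$ to be a large constant times $\eta^{-2}\log n$. The stopping rule applies with probability at most $0.01$. By Markov's inequality, a trial is within $\eta\|r\|/3$ of $r$ with probability at least $3/4$. Among $O(\log(1/\delta))$ independent trials, more than half are this accurate with probability at least $1-\delta$.

We finish with the median rule of Nemirovski and Yudin (1983). Return the trial around which the smallest $\|\cdot\|_{\mathcal T}$-ball contains more than half of the trials. That ball has radius at most $2\eta\|r\|/3$ and contains an accurate trial. Its center is therefore within $\eta\|r\|$ of $r$. ∎

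## 4 Application #1: Metric Multidimensional Scaling

With the full matrix available, stress minimization is NP-hard already on the line (Cayton and Dasgupta, 2006), where Dhamdhere (2004) gave an $O(\log n)$-approximation. Anderson, Bakshi and Hopkins (2025) obtain additive error $\varepsilon\|D\|^2$ in polynomial time for fixed $k$ and $\varepsilon$. Approximation schemes are also known for minimizing the number of changed entries (see, e.g., Fan, 2026). The concern of these works is running time.

Methods that use few entries include FastMap (Faloutsos and Lin, 1995), landmark MDS (de Silva and Tenenbaum, 2004) and the sparse stress model (Ortmann et al., 2016). We know of no worst-case approximation ratio for any of them. Arias-Castro et al. (2020) prove perturbation bounds for landmark methods that depend on the conditioning of the landmarks.

The closest relative-error results concern low-rank approximation. Musco and Woodruff (2017) read a near-linear number of entries of a PSD matrix. Bakshi, Chepurko and Woodruff (2020) achieve $\widetilde O(nk/\varepsilon)$ queries for PSD matrices and for distance matrices of negative type. There the structure is a promise about the *input*, and the guarantees for corrupted inputs are additive. We use only the structure of the *output*.

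### 4.1 Problem Definition

For a configuration $X=(x_1,\dots,x_n)$, let $g(X)$ be the matrix with entries $\|x_i-x_j\|$. The class $\mathcal C$ consists of all $g(X)$ with $x_i\in\mathbb R^k$, where $1\le k\le n$. It is closed, as one sees by fixing $x_1=0$ and using compactness. The input $D$ is nonnegative, and the stress of $X$ is $\operatorname{err}(X)=\|D-g(X)\|^2$.

The *spread* of $X$ is the ratio of its largest distance to its smallest nonzero distance. It is defined as $1$ if all points coincide.

### 4.2 The Weakness of Non-Adaptive Designs

**Proposition 5.** *A non-adaptive learner that achieves any finite approximation ratio with probability $2/3$ makes at least $\frac13\binom n2$ queries.*

*Proof.* Choose a random pair $\{a,b\}$. Put $a$ at the point $1$ on a line, put $b$ at $1$ or $-1$ according to a fair coin, and put all other points at $0$. Let $D$ be the resulting distance matrix. Since $\nu=0$, the learner must reproduce $D$ exactly. The coin affects only $D_{ab}$. With $q$ non-adaptive queries the success probability is therefore at most $\frac12+\frac12q/\binom n2$. ∎

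### 4.3 An Efficient SRRA for MDS

**Theorem 6.** *Let $X$ be a configuration in $\mathbb R^k$ with spread at most $\Phi$. With probability at least $1-\delta$, an $\varepsilon$-SRRA with respect to $g(X)$ can be constructed using*
$$O\big(nk\,\varepsilon^{-2}\log^7n\ \log^2(2\Phi)\ \log(n/\delta)\big)$$
*queries.*

We divide the pairs into blocks according to their length in $X$. We then show that, on each block, every difference $g(Y)-g(X)$ lies in a small multiple of the test set. The first step is the region growing argument of Awerbuch (1985).

**Lemma 7.** *There are $J=O(\log n\log(2\Phi))$ partitions of $V$, and an assignment of each pair to one part containing it, with the following property. Each part $Q$ has a scale $s\ge0$ and has diameter at most $4s\log_2n$ in $X$. If $s>0$, the pairs assigned to $Q$ have length in $(s/2,s]$.*

*Proof.* One partition groups coincident points and has scale $0$. The nonzero lengths fall into $O(\log(2\Phi))$ dyadic intervals $(s/2,s]$. Fix one, and consider the graph of unassigned pairs with length in it.

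Grow a breadth-first ball around a vertex until the number of edges leaving it is at most the number inside it. Remove the ball as a part and continue on the remaining vertices. Each growth step takes the number of inside edges from $e$ to at least $2e+1$, so every ball has radius at most $2\log_2n$ in the graph. At least half of the edges lie inside parts, and we assign them there. After $O(\log n)$ such partitions no edges remain. ∎

We make each part $Q$ a block. Its set $M$ consists of the pairs assigned to it. Let $P$ be the orthogonal projection of $\mathbb R^Q$ onto the span of the all-ones vector $\mathbf 1$ and the $k$ coordinate vectors of $X$ restricted to $Q$. We use the leverage scores $\ell_i=P_{ii}$ and put $d=k+1$. Then $\ell_i\ge1/m$ and $\sum_i\ell_i\le d$.

The next lemma handles squared distances. Its use of semidefiniteness is in the spirit of stress-matrix proofs of rigidity (Connelly, 1982).

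**Lemma 8.** *Let $Y$ be any Euclidean configuration on $Q$, and let $U_{ij}=\|y_i-y_j\|^2-\|x_i-x_j\|^2$. Then $\|U\|_*\le4\sqrt d\,\|U\|$. Moreover, there is a nonnegative vector $v$ with $\|v\|\le\|U\|$ such that*
$$|U_{ij}|\le2\big(v_i\sqrt{\ell_j}+v_j\sqrt{\ell_i}\big)\qquad\text{for all }i,j\in Q.$$

*Proof.* View $X$ and $Y$ as matrices with one row per point of $Q$. For a suitable vector $u$,
$$U=u\mathbf 1^\top+\mathbf 1u^\top+2XX^\top-2YY^\top.$$
Hence $W=-(I-P)U(I-P)=2(I-P)YY^\top(I-P)$ is PSD. Put $B=(I-P/2)U$. Then $\|B\|\le\|U\|$ and
$$U=BP+(BP)^\top-W.\tag{4}$$

Let $v_i$ be the norm of row $i$ of $B$. Column $j$ of $P$ has norm $\sqrt{\ell_j}$, so $|(BP)_{ij}|\le v_i\sqrt{\ell_j}$. Since $U_{ii}=0$, equation (4) gives $W_{ii}=2(BP)_{ii}\le2v_i\sqrt{\ell_i}$. As $W$ is PSD,
$$|W_{ij}|\le\sqrt{W_{ii}W_{jj}}\le v_i\sqrt{\ell_j}+v_j\sqrt{\ell_i}.$$
This proves the entrywise bound.

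For the nuclear norm, note that $\|W\|_*=\operatorname{tr}W=2\operatorname{tr}(BP)$. So (4) and (F2) give $\|U\|_*\le4\|BP\|_*\le4\sqrt d\,\|U\|$. ∎

Passing to distances raises two difficulties. Points that move far make $U$ much too large. Also, we must divide $U$ entrywise by a matrix that depends on $Y$.

**Lemma 9.** *Let $Y$ be any Euclidean configuration, and let $\Delta$ be the $Q\times Q$ submatrix of $g(Y)-g(X)$. Then the restriction of $\Delta$ to $M$ belongs to $O(\log^2n)\,\|\Delta\|\cdot\mathcal T$.*

*Proof.* All matrices in this proof are indexed by $Q$. Let $\rho=4s\log_2n$.

*Removing far points.* Choose $o\in Q$ with $\sum_i\Delta_{io}^2\le\|\Delta\|^2/m$. Put $\beta_i=\|y_i-y_o\|$, so that $\beta_i\le\rho+|\Delta_{io}|$. Call $i$ *far* if $\beta_i>2\rho$. Let $b_i=\beta_i$ for far points and $b_i=0$ otherwise. Then $b_i\le2|\Delta_{io}|$, and therefore
$$\sqrt m\,\|b\|\le2\|\Delta\|.\tag{5}$$
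Obtain $Y'$ by moving every far point to $y_o$, and write
$$\Delta=H+\Delta',\qquad H=g(Y)-g(Y'),\qquad\Delta'=g(Y')-g(X).$$
We have $|H_{ij}|\le b_i+b_j$. By (5), $\|H\|\le4\|\Delta\|$, and so $\|\Delta'\|\le5\|\Delta\|$.

*The matrix $H$.* By (F1), the matrix $K_{ij}=(\beta_i+\beta_j-\|y_i-y_j\|)/2$ equals $\Gamma\Gamma^\top$, where row $i$ of $\Gamma$ has squared norm $\beta_i$. Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1$ keeps the far rows and is zero elsewhere. The corresponding matrix for $Y'$ is $\Gamma_0\Gamma_0^\top$. Thus
$$H=b\mathbf 1^\top+\mathbf 1b^\top-2\big(\Gamma_1\Gamma_1^\top+\Gamma_1\Gamma_0^\top+\Gamma_0\Gamma_1^\top\big).$$
Here
$$\|\Gamma_1\|^2=\sum_ib_i\le\sqrt m\|b\|,\qquad\|\Gamma_0\|^2\|\Gamma_1\|^2\le2\rho m\sum_ib_i\le m\|b\|^2.$$
By (F2) and (5), $\|H\|_*\le8\sqrt m\|b\|\le16\|\Delta\|$. Since $\ell_i\ge1/m$, we also have $|H_{ij}|\le\sqrt{\ell_i+\ell_j}\,(\sqrt m\,b_i+\sqrt m\,b_j)$. So the restriction of $H$ to $M$ lies in $16\|\Delta\|\,\mathcal T$.

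*The matrix $\Delta'$.* If $s=0$, then $\Delta'=0$ and we are done. Otherwise let $\sigma=g(X)+g(Y')$. Its entries are at most $5\rho$, and they exceed $s/2$ on $M$. Apply Lemma 8 to $Y'$. The resulting matrix is $U=\sigma\circ\Delta'$, so $\|U\|\le25\rho\|\Delta\|$.

On $M$ we have $|\Delta'_{ij}|\le2|U_{ij}|/s$. The inequality in (T2) therefore holds with $w=4v/s$, whose norm is $O(\log n)\|\Delta\|$.

For (T1), let $\tau=2\ln n/s$ and define
$$S_{ij}=\int_0^\tau e^{-t\sigma_{ij}}\,dt.$$
By (F1), $S$ is PSD, and its diagonal entries equal $\tau$. On $M$,
$$\Delta'_{ij}=S_{ij}U_{ij}+e^{-\tau\sigma_{ij}}\Delta'_{ij}.$$
By (F2) and Lemma 8,
$$\|S\circ U\|_*\le4\tau\sqrt d\,\|U\|=O(\log^2n)\sqrt d\,\|\Delta\|.$$
On $M$ we have $e^{-\tau\sigma_{ij}}\le1/n$. The second term, extended by zero outside $M$, thus has nuclear norm at most $\sqrt n\,\|\Delta'\|/n\le5\|\Delta\|$.

Hence the restriction of $\Delta'$ to $M$ lies in $O(\log^2n)\|\Delta\|\,\mathcal T$. Since $\mathcal T$ is convex, we may add the two parts. ∎

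*Proof of Theorem 6.* Let $r=D-g(X)$. Apply Theorem 4 to the restriction $r_M$ in every block with $M\ne\emptyset$, using failure probability $\delta/n^2$. Let $\hat r$ be the sum of the estimates. With probability at least $1-\delta$, all of them succeed.

Take any $Y$. Write $\Delta=g(Y)-g(X)$, and let $\Delta_Q$ be its $Q\times Q$ submatrix. The sets $M$ partition the pairs, and each pair lies in at most $J$ of the sets $Q\times Q$. By Lemma 9 and Cauchy–Schwarz,
$$|\langle\hat r-r,\Delta\rangle|\le O(\eta\log^2n)\sum_{\text{blocks}}\|r_M\|\,\|\Delta_Q\|\le O(\eta\sqrt J\log^2n)\,\|r\|\,\|\Delta\|.$$
Choose $\eta$ to be a small constant times $\varepsilon/(\sqrt J\log^2n)$. The block sizes sum to at most $Jn$. The number of queries is therefore $O(Jnk\,\eta^{-2}\log n\log(n/\delta))$, as claimed. ∎

**Corollary 10.** *For every nonnegative real $D$, using $O\big(nk\varepsilon^{-2}\log^{11}(n/(\mu\delta))\big)$ queries one can find, with probability at least $1-\delta$, a configuration $X$ in $\mathbb R^k$ with*
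$$\operatorname{err}(X)\le(1+\varepsilon)\nu+\mu\|D\|^2.$$

*Proof.* Run Algorithm 1 from $h_0=0$ for $T=\lceil\log_2(2/\mu)\rceil$ iterations, allowing failure probability $\delta/T$ in each. Note that $\nu\le\operatorname{err}(h_0)=\|D\|^2$.

Let $\xi=\mu/(100n)$. To round a configuration of diameter $\rho$, choose a maximal subset of its points with pairwise distances greater than $\xi\rho$. Move every point to its nearest chosen point. The result has spread at most $1/\xi$, so Theorem 6 gives the query bound.

We check by induction that Corollary 3 applies with $\beta=\mu\|D\|^2/4$. If it applies up to time $t$, then $\operatorname{err}(h_t)\le4\|D\|^2$. By Theorem 2 the next minimizer also has error at most $4\|D\|^2$, so its diameter is at most $3\|D\|$. Rounding changes its distance matrix by at most $6n\xi\|D\|$ in norm. The error increases by at most $(24n\xi+36n^2\xi^2)\|D\|^2\le\beta$. ∎

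For data recorded to finite precision, the additive term can be removed.

**Corollary 11.** *Suppose the entries of $D$ lie in $\{0,1,\dots,D_{\max}\}$, where $D_{\max}\ge1$. Using $O\big(nk\varepsilon^{-2}\log^{11}(nD_{\max}/\delta)\big)$ queries one can find, with probability at least $1-\delta$, a configuration in $\mathbb R^k$ of stress at most $(1+\varepsilon)\nu$.*

*Proof.* It suffices to obtain the ratio $1+O(\varepsilon)$ for $\varepsilon\le1/10$. If $\varepsilon<1/n$, read all of $D$. Otherwise apply Corollary 10 with $\mu=\varepsilon^3/(nD_{\max})^2$. This gives $X$ with $\operatorname{err}(X)\le(1+\varepsilon)\nu+\varepsilon^3$. In particular,
$$\operatorname{err}(X)\ge\varepsilon^2\quad\Longrightarrow\quad\operatorname{err}(X)\le\frac{1+\varepsilon}{1-\varepsilon}\,\nu.\tag{6}$$

Let $D'$ be $g(X)$ rounded to the nearest integers. If $\|D'-g(X)\|>\varepsilon$, return $X$. Since $D$ is an integer matrix, $\operatorname{err}(X)>\varepsilon^2$ in this case, and (6) applies.

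Otherwise return an optimal configuration $X'$ for the known matrix $D'$. If $D'=D$, this is optimal. If $D'\neq D$, then $\sqrt{\operatorname{err}(X)}\ge1-\varepsilon$, so (6) applies again. Moreover $\|g(X')-g(X)\|\le2\varepsilon$, which gives $\sqrt{\operatorname{err}(X')}\le(1+3\varepsilon)\sqrt{\operatorname{err}(X)}$. ∎

## 5 Application #2: Squared Distances and Correlation Matrices

A common variant of MDS fits squared distances, using the *s-stress* of Takane et al. (1977). Now $D$ holds the squared dissimilarities, and $\mathcal C$ consists of the matrices $g(Y)\circ g(Y)$.

Restricting $Y$ to the unit sphere gives the problem of finding the nearest correlation matrix of rank at most $k$. Indeed, if $A$ is symmetric with unit diagonal and $D=2(\mathbf 1\mathbf 1^\top-A)$, then the error equals $4\|A-YY^\top\|^2$. The matrix $A$ need not be PSD.

**Corollary 12.** *For either problem, $O\big(nk\varepsilon^{-2}\log^3(n/(\mu\delta))\big)$ queries suffice to reach error at most $(1+\varepsilon)\nu+\mu\|D\|^2$ with probability at least $1-\delta$.*

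*Proof.* Use a single block containing all pairs, with the leverage scores of the current pivot. By Lemma 8, $h'-h\in4\|h'-h\|\,\mathcal T$ for every $h'\in\mathcal C$. Theorem 4 with $\eta=\varepsilon/80$ thus gives an $(\varepsilon/20)$-SRRA. Apply Corollary 3 with $h_0=0$, no rounding and $T=\lceil\log_2(1/\mu)\rceil$. ∎

## 6 Additional Results and Practical Considerations

We return to the problem of Section 4.

### 6.1 A Matching Lower Bound

**Theorem 13.** *There are absolute constants $c,C>0$ with the following property. Let $\varepsilon\le c$ and $n\ge Ck\varepsilon^{-2}\log n$. Suppose a learner finds a configuration of stress at most $(1+\varepsilon)\nu$, with probability at least $2/3$, for every $D$ with entries in $\{0,\dots,\lceil\sqrt k\rceil+1\}$. Then it makes at least $c\,nk/\varepsilon^2$ queries in the worst case.*

At the smallest permitted $\varepsilon$ the bound is $\Omega(n^2/\log n)$, and this persists for smaller $\varepsilon$.

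The proof hides a weak signal in a constant matrix, which has many almost optimal configurations. Let $\kappa=\max\{k,3\}$, let $\theta$ be uniform on the unit sphere of $\mathbb R^\kappa$, and let $\Pi$ keep the first $k$ coordinates. We use three known results.

* Among distributions on $\mathbb R^k$ with a given value of $\mathbb E\|y\|^2$, the mean distance $\mathbb E\|y-y'\|$ between independent copies is maximized by a multiple of $\Pi\theta$ (Buja et al., 1994).
* If $F$ is $L$-Lipschitz on the sphere and $\mathbb EF(\theta)=0$, then $\mathbb Ee^{\lambda F(\theta)}\le e^{O(\lambda^2L^2/\kappa)}$ for all real $\lambda$ (Vershynin, 2018, Theorem 5.1.4).
* A matrix whose $m$ rows are independent copies of $\theta$ has expected spectral norm $O(1+\sqrt{m/\kappa})$ (Vershynin, 2018, Theorem 4.6.1).

*Proof.* In this proof stress is summed over unordered pairs, which does not affect ratios. Let $b=\lceil\sqrt k\rceil$ and $S_0(Y)=\sum_{i<j}(\|y_i-y_j\|-b)^2$.

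*The constant matrix.* For centered $y$,
$$\mathbb E(\|y-y'\|-b)^2=2\mathbb E\|y\|^2-2b\,\mathbb E\|y-y'\|+b^2.$$
So the minimum $e_0$ of the left side over all distributions is attained by $y=\rho\,\Pi\theta$, where
$$\rho=b\,\frac{\mathbb E\|\Pi\theta-\Pi\theta'\|}{\mathbb E\|\Pi\theta-\Pi\theta'\|^2}\ge\frac b2.$$
Compare with the uniform distribution on the sphere of radius $b/\sqrt2$ in $\mathbb R^k$. The inequality $|\sqrt{1-t}-1|\le|t|$ gives $e_0\le b^2/k\le4$.

Applying minimality to the empirical distribution of any $Y$ gives
$$S_0(Y)\ge L_0:=(n^2e_0-nb^2)/2.\tag{7}$$
Let $Y^\theta$ consist of independent points $\rho\,\Pi\theta_i$. The nonnegative variable $S_0(Y^\theta)-L_0$ has mean at most $nb^2/2\le2nk$. With probability at least $0.99$ it is therefore at most $200nk$.

*The instance.* Take disjoint sets $V_1,V_2\subseteq V$ of size $m=\lfloor n/2\rfloor$. For $i\in V_1$ and $j\in V_2$, let $t_{ij}=\sqrt\kappa\langle\Pi\theta_i,\Pi\theta_j\rangle$, and let $\psi_{ij}$ be $-t_{ij}$ clipped to $[-1,1]$. Given the $\theta_i$, draw independent signs $Z_{ij}$ with means $\gamma\psi_{ij}$. Here $\gamma=C_1\varepsilon$ for a constant $C_1$ fixed below, and $c$ is small enough that $\gamma\le1$.

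Set $D_{ij}=b+Z_{ij}$ on these pairs and $D_{ij}=b$ on all other pairs. Let $A(Y)$ be the $V_1\times V_2$ matrix with entries $\|y_i-y_j\|-b$. Then
$$\operatorname{err}(Y)=S_0(Y)-2\langle A(Y),Z\rangle+m^2.\tag{8}$$

*The planted configuration has small stress.* Use the symmetry $y_j\mapsto-y_j$ and the identity $\|y_i+y_j\|^2-\|y_i-y_j\|^2=4\langle y_i,y_j\rangle$. Since $\|y_i+y_j\|+\|y_i-y_j\|\le4\rho$, we obtain
$$\mathbb E\big[A_{ij}(Y^\theta)\psi_{ij}\big]\ge\frac{\rho}{2\sqrt\kappa}\,\mathbb E\min\{t_{ij}^2,|t_{ij}|\}\ge c_0$$
for an absolute $c_0>0$. The last step is the Paley–Zygmund inequality, with $\mathbb Et_{ij}^2=k/\kappa\ge1/3$ and $\mathbb Et_{ij}^4\le3$.

Each term of $\langle A(Y^\theta),Z\rangle$ has second moment at most $4$. Distinct terms sharing an index have covariance at most $4\gamma^2$, and other terms are independent. The variance of the sum is thus at most $4m^2+8\gamma^2m^3$. For large $C$, Chebyshev's inequality gives $\langle A(Y^\theta),Z\rangle\ge c_0\gamma m^2/2$ with probability at least $0.99$. Hence, with probability at least $0.98$,
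$$\nu\le L_0+200nk-c_0\gamma m^2+m^2\le3n^2.\tag{9}$$

*A successful output detects the signal.* Suppose (9) holds and $\operatorname{err}(Y)\le(1+\varepsilon)\nu$. The triangle inequality gives $S_0(Y)\le9n^2$. Call configurations satisfying this inequality *admissible*. By (7), (8) and (9),
$$2\langle A(Y),Z\rangle\ge c_0\gamma m^2-200nk-3\varepsilon n^2\ge c_0\gamma m^2/2.$$
The last step uses $k\le\varepsilon n$ and fixes the constant $C_1$.

An admissible configuration has diameter at most $4n$. Translate it so that $y_1=0$, and round its coordinates to multiples of $n^{-3}$. This leaves $n^{O(nk)}$ possibilities, each with $\|A\|\le4n$, and changes $\langle A,Z-\gamma\psi\rangle$ by at most $1$. Condition on the $\theta_i$ and apply Hoeffding's inequality with a union bound. With probability at least $0.99$, all admissible $Y$ satisfy
$$\langle A(Y),Z-\gamma\psi\rangle\le O\big(n\sqrt{nk\log n}\big)\le c_0\gamma m^2/8,$$
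provided $C$ is large.

Let $A=A(Y)$ for the learner's output if it is admissible, and $A=0$ otherwise. Then $\|A\|\le3n$. With probability at least $2/3-0.03>1/2$, we have $\langle A,\psi\rangle\ge c_0m^2/8$. So
$$\mathbb E|\langle A,\psi\rangle|=\Omega(n^2).\tag{10}$$

*Few queries cannot detect it.* We use a mutual information bound in the style of Russo and Zou (2016). Condition on the learner's coins and on the matrix $\Theta$ with rows $\theta_j$, $j\in V_2$. Suppose there are at most $q$ queries. A sign with mean $\gamma\psi_{ij}$ has relative entropy at most $\gamma^2$ from a fair sign. By the chain rule, the mutual information between the transcript and $(\theta_i)_{i\in V_1}$ is at most $q\gamma^2$.

For a fixed $A$ with rows $A_i$, the quantity $\langle A,\psi\rangle$ is a sum of independent odd functions of the $\theta_i$, $i\in V_1$. Their Lipschitz constants are at most $\sqrt\kappa\,\|\Theta\|_{\rm op}\|A_i\|$. Hence
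$$\mathbb Ee^{\lambda|\langle A,\psi\rangle|}\le2e^{O(\lambda^2n^2\|\Theta\|_{\rm op}^2)}.$$
For the matrix $A$ determined by the transcript, the Donsker–Varadhan inequality gives, for all $\lambda>0$,
$$\lambda\,\mathbb E|\langle A,\psi\rangle|\le q\gamma^2+\ln2+O(\lambda^2n^2\|\Theta\|_{\rm op}^2).$$
Optimizing $\lambda$ and removing the conditioning yields
$$\mathbb E|\langle A,\psi\rangle|=O\big(n\sqrt{n/k}\,\sqrt{q\gamma^2+1}\big).$$
Together with (10), this gives $q\gamma^2+1=\Omega(nk)$. Since $n$ is large, $q=\Omega(nk/\varepsilon^2)$. ∎

### 6.2 Approximate Minimizers

Suppose we have an $\alpha$-approximation algorithm for MDS on fully specified nonnegative matrices. We cannot simply give it $g(X)+\hat r$, since importance weighting may make that matrix negative in places and its optimal stress very large. We first denoise the estimate.

**Theorem 14.** *With $O(\log(1/\mu))$ calls to such an algorithm and $nk(\alpha/\varepsilon)^4\operatorname{polylog}(\alpha n/(\mu\delta))$ queries, one can reach stress at most $(1+\varepsilon)\alpha\nu+\mu\|D\|^2$ with probability at least $1-\delta$. The remaining work consists of polynomially many arithmetic operations and explicit convex programs of polynomial size, which we count as solved exactly.*

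*Proof.* In each block, let $\hat r_M$ be the estimate from Theorem 4. Let $\tilde r_M$ minimize
$$\|z\|^2+\eta^{-1}\|z-\hat r_M\|_{\mathcal T}^2$$
over symmetric $z$ supported on $M$ with $g(X)+z\ge0$ on $M$. Conditions (T1) and (T2) have semidefinite representations, so this is an explicit convex program.

The true residual is feasible and has value at most $(1+\eta)\|r_M\|^2$. Therefore
$$\|\tilde r_M\|^2\le(1+\eta)\|r_M\|^2,\qquad\|\tilde r_M-r_M\|_{\mathcal T}\le3\sqrt\eta\,\|r_M\|.$$
Put $\zeta=\varepsilon/(20\alpha)$, and take $\eta$ to be a small constant times $\zeta^2/(J\log^4n)$. As in Theorem 6, the sum $\tilde r$ of the blocks defines a $\zeta$-SRRA. Also $a:=\|r\|^2-\|\tilde r\|^2\ge-\zeta\|r\|^2$.

Let $\widetilde{\operatorname{err}}$ denote stress with respect to the known nonnegative matrix $g(X)+\tilde r$. For every $Y$,
$$|\operatorname{err}(Y)-\widetilde{\operatorname{err}}(Y)-a|\le2\zeta\|r\|\,\|g(Y)-g(X)\|.$$
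Run the approximation algorithm on this matrix. Let $X_1$ be the better of its output and $X$ under $\widetilde{\operatorname{err}}$. Then $\|g(X_1)-g(X)\|\le2\|\tilde r\|\le3\|r\|$, and so
$$\operatorname{err}(X_1)\le\alpha\big(\nu-a+4\zeta\|r\|^2\big)+a+6\zeta\|r\|^2\le\alpha\nu+\tfrac\varepsilon2\operatorname{err}(X).$$
This inequality replaces Theorem 2. The proof of Corollary 10 now applies with $\xi=\mu/(100\alpha n)$ and the inductive bound $4\alpha\|D\|^2$. ∎

## 7 Conclusions and Future Work

For polynomially bounded integer data, the query complexity of $(1+\varepsilon)$-optimal MDS is $\widetilde\Theta(nk/\varepsilon^2)$ until this quantity approaches the size of the matrix. Adaptivity is necessary, and assumptions on the noise are not.

Three questions remain. First, we have not optimized the logarithmic factors, and we do not know whether the dependence on $D_{\max}$ or $\mu$ can be removed. Second, our savings are in queries, and it is open whether a comparable running time is possible for fixed $k$ and $\varepsilon$. Third, our estimator uses the fact that the relative regret of squared loss is linear in the data. Absolute error and ordinal losses would need a different one.
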